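\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cI}{\mathcal I}
\newcommand{\cA}{\mathcal A}
\newcommand{\sT}{\mathsf T}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\tr}{tr}

\title{Classification of Irreducible Complex Moment Problems\\ that Need No Rank Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A positive semidefinite Toeplitz matrix always has a representing measure, and so does a positive semidefinite Hankel matrix if mass at infinity is allowed. For most other moment matrices, positivity is not enough. This paper determines the linear spaces of Hermitian matrices in which it is enough, assuming that the space contains a positive definite matrix and that its rank-one elements form an irreducible real algebraic set. Equivalently, it finds the irreducible real algebraic subsets of complex projective space on which every nonnegative Hermitian form is a sum of Hermitian squares. The real counterpart is the theorem of Blekherman, Smith and Velasco, which extends Hilbert's theorem of 1888. The complex answer has five families. One of them is solved by a Hermitian or complex symmetric shift operator. Another is made of two exceptional cases, one of which is the univariate hyponormality matrix of order three.
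\end{abstract}

\section{Introduction}

Consider a vector $v=(v_1,\dots,v_N)$ of polynomials in $\zeta\in\C^n$ and $\bar\zeta$, and a set $\Omega\subset\C^n$. A positive measure $\mu$ on $\Omega$ has a moment matrix
\[
X=\int_\Omega vv^*\,d\mu .
\]
This matrix is positive semidefinite and lies in the real span of the matrices $v(\zeta)v(\zeta)^*$, $\zeta\in\Omega$. Semidefinite relaxations keep these two properties and discard the measure. When $v$ lists holomorphic monomials, one gets the complex hierarchy of Josz and Molzahn \cite{JM}. Appending their products with the $\bar\zeta_i$ gives hyponormality constraints, introduced by Josz \cite{J} and developed by Wang \cite{Wa}.

Recovering the measure usually requires a rank condition \cite{CF}. Under such a condition, the algorithm of \cite{J} finds the atoms by diagonalizing shift operators. These are unitary for Toeplitz data, real symmetric for Hankel data, and complex symmetric in exponential interpolation. As recalled in \cite{J}, univariate Toeplitz data need no rank condition at all. We ask which other moment matrices share this property.

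We call \emph{structure} a real linear space $\cL$ of Hermitian $N\times N$ matrices that contains a positive definite matrix. Its set of \emph{atoms} is
\[
K=\{[z]\in\PP^{N-1} : zz^*\in\cL\},
\]
where $\PP^{N-1}$ is complex projective space. The structure is \emph{exact} if every positive semidefinite $X\in\cL$ is a sum of matrices $zz^*$ with $[z]\in K$. It is \emph{irreducible} if $K$ is irreducible as a real algebraic set. Two structures are \emph{congruent} if they differ by a map $X\mapsto GXG^*$ with $G$ invertible.

Suppose instead that a closed set $K\subset\PP^{N-1}$, not contained in a hyperplane, is given, and let $\cL$ be the span of the $zz^*$ with $[z]\in K$. By conic duality, the following are equivalent:
\begin{itemize}
\item $\cL$ is exact and $K$ is its set of atoms;
\item every Hermitian form that is nonnegative on $K$ agrees on $K$ with a sum of squared moduli of linear forms;
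\item for every Hermitian $Q$, the minimum of $z^*Qz/z^*z$ on $K$ equals its relaxation $\min\{\tr(QX): X\in\cL,\ X\succcurlyeq0,\ \tr X=1\}$.
\end{itemize}
In the moment problem above, $K$ is the closure of the image of $\Omega$ under $v$, so mass at infinity is allowed. Its Zariski closure is irreducible whenever that of $\Omega$ is. This covers $\C^n$, $\R^n$, spheres and tori, for any $v$.

For real symmetric matrices, the question goes back to Hilbert \cite{Hi}. Blekherman, Smith and Velasco \cite{BSV} settled the irreducible case: the answer is given by the varieties of minimal degree. Reducible real cases are treated in \cite{Hd,BSiV}. Over the complex numbers, several sources of exactness are known. They include problems with two constraints \cite{Pa,HZ}, the Kalman--Yakubovich--Popov lemma \cite{Ra}, and separability theorems in small dimensions \cite{Wo,ESBL}. Bakonyi and N{\ae}vdal \cite{BN} classified the exact Toeplitz structures in two variables. Putinar and Scheiderer \cite{PS} studied a different question, about strictly positive polynomials and squares of unbounded degree. We know of no general classification in the complex case. We give one here for irreducible structures.

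Section \ref{sec:contrib} lists the results and Section \ref{sec:back} collects the classical geometry that we use. Section \ref{sec:moment} states the main theorem and relates exactness to linear sections. Section \ref{sec:class} proves that the list is complete. Section \ref{sec:algo} gives an extraction algorithm, Section \ref{sec:ex} contains examples, and Section \ref{sec:concl} concludes.

\section{Contributions}\label{sec:contrib}

\begin{enumerate}
\item We list all irreducible exact structures, of any size and dimension (Theorem \ref{th:main}). The main new assertion is that the list is complete.
\item We show that general linear sections reduce such a structure to a real variety of minimal degree or to a set of independent points, with no loss of equations (Theorem \ref{th:nec}). This gives a counting test for non-exactness.
\item We prove a converse in the case of points (Theorem \ref{th:suf}), which yields the exactness of two of the five families.
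\item We adapt the algorithm of \cite{J} to Hermitian and complex symmetric shift structures. For positive definite data, it extracts atoms without a rank condition (Section \ref{sec:algo}).
\item We locate hyponormality in the classification. For order $d\geqslant2$, positivity of the joint hyponormality matrix always yields a measure on projective space if and only if $n=1$ and $d\leqslant3$ (Example \ref{eg:hypo}).
\end{enumerate}

\section{Varieties of minimal degree}\label{sec:back}

A projective variety is \emph{nondegenerate} if it lies in no hyperplane. An irreducible nondegenerate variety of dimension $s$ in $\PP^{r-1}$ has degree at least $r-s$, and it has \emph{minimal degree} if equality holds. For $s=0$, we give this name to a set of $r$ independent points. We use the following classical facts \cite{EH,Ha}.

\begin{enumerate}
\item[(F1)] The quadrics containing a variety of minimal degree form a space of dimension $\binom{r-s}{2}$. If $s\geqslant1$, the variety is a projective space, a quadric, the Veronese surface or a cone over it, or a rational normal scroll.
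\item[(F2)] The scroll of type $(a_0,\dots,a_j)$, with $a_i\geqslant0$, has dimension $j+1$ and degree $\delta=\sum a_i$. It is the image of a $\PP^j$-bundle over $\PP^1$ under
\begin{equation}\label{eq:scroll}
z_{i,l}=w_i\,t_0^{a_i-l}t_1^{l},\qquad 0\leqslant i\leqslant j,\quad 0\leqslant l\leqslant a_i .
\end{equation}
The coordinates with $a_i=0$ span its \emph{vertex}. The fibres of $t=t_1/t_0$ form a \emph{ruling}. The Picard group of the bundle is generated by the hyperplane class $H$ and the fibre $F$. The sections of $2H-cF$ are the sums $\sum p_{ik}w_iw_k$, with $p_{ik}$ a binary form of degree $a_i+a_k-c$.
\item[(F3)] Let $Z$ have minimal degree, with degree and dimension at least two. If a family of linear spaces of codimension one sweeps out $Z$, then $Z$ is a scroll and the family is a ruling. Such a scroll has one ruling, except for the quadric of rank four, which has two. Every pencil of lines on a general surface section of it is cut out by a ruling. On a quadric of rank at least five, every divisor has even degree. The Veronese surface contains no line.
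\item[(F4)] Let $\pi:S\to\PP^e$ map a smooth projective surface onto a nondegenerate surface, and let $H$ be the pullback of a hyperplane. Then $H^2\geqslant e-1$. If equality holds, then $\pi$ is birational onto a surface of minimal degree, $S$ is rational, a general member of $|H|$ is a smooth rational curve, and every section of $H$ is a linear form.
\end{enumerate}

A real variety is \emph{totally real} if its real points are Zariski dense. We need the dual form of \cite[Theorem 1.1]{BSV}.

\begin{enumerate}
\item[(F5)] An irreducible, nondegenerate, totally real variety has minimal degree if and only if every positive semidefinite real matrix orthogonal to its quadrics is a sum of matrices $xx^{\sT}$, with $x$ a real point of the variety.
\end{enumerate}

We also use the Hodge index theorem and Bertini's theorems \cite{Ha,Jo}. In particular, if a morphism from an irreducible variety to projective space has an image of dimension at least two, then the preimage of a general hyperplane is irreducible. Here and below, \emph{general} means outside a proper Zariski closed set. A constructible condition that holds on a Zariski dense set holds in general.

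Finally, two general subspaces of the same dimension can be joined by exchanging basis vectors one at a time. This gives the \emph{exchange principle}: if an object attached to a general $k$-dimensional subspace is the same for the general hyperplanes of a general $(k+1)$-dimensional subspace, then it is constant.

\section{Truncated moment problem}\label{sec:moment}

A Hermitian matrix $X$ indexed as in \eqref{eq:scroll} is \emph{block Hankel} if $X_{(i,l),(k,l')}$ depends only on $i$, $k$ and $l+l'$. These matrices form a space of codimension $\delta^2$, spanned by the $zz^*$ with $z$ as in \eqref{eq:scroll} and $t_0,t_1$ real. Each one defines a Riesz functional $L_X$ on the polynomials $\sum p_{ik}(t_0,t_1)\bar w_iw_k$ with $\deg p_{ik}=a_i+a_k$. It depends linearly on $X$ and is evaluation at $(t_0,t_1,w)$ when $X=zz^*$.

\begin{theorem}\label{th:main}
Each of the following spaces of Hermitian matrices $X$ is exact, provided that it contains a positive definite matrix. Conversely, every irreducible exact structure is congruent to one of them.
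\begin{enumerate}
\item[\rm(I)] A space of codimension at most two.
\item[\rm(II)] The leading $r\times r$ block of $X$ is real, and $\tr(Q_iX)=0$ for all $i$. Here the Hermitian forms $z^*Q_iz$, viewed as real quadratic forms on $\R^r\times\C^{N-r}$, span the quadrics of an irreducible totally real variety of minimal degree in $\PP^{2N-r-1}$.
\item[\rm(III)] $(AXB^*)^\bullet=AXB^*$. Here $A$ and $B$ are matrices of the same size, $B$ has full row rank, and $\bullet$ is either the conjugate transpose $*$ or the transpose $\sT$.
\item[\rm(IV)] $X$ is block Hankel with $j\geqslant1$ and $\delta\geqslant2$, and $L_X(ph)=0$ for all real binary forms $p$ of degree $\delta-1$. Here $h=\sum h_{ik}(t_0,t_1)\bar w_iw_k$ is irreducible as a polynomial in $t_0,t_1,w,\bar w$, and $h_{ik}=\bar h_{ki}$ is a form of degree $a_i+a_k-\delta+1$ (zero if this is negative).
\item[\rm(V)] Only the leading $6\times6$ block of $X$ is constrained. Either it is the hyponormality matrix
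\begin{equation}\label{eq:hypo}
\begin{pmatrix}M_2(y)&M_2(\bar\zeta y)\\ M_2(\zeta y)&M_2(|\zeta|^2y)\end{pmatrix}
=\begin{pmatrix}(y_{\alpha,\beta})&(y_{\alpha+1,\beta})\\ (y_{\alpha,\beta+1})&(y_{\alpha+1,\beta+1})\end{pmatrix}_{0\leqslant\alpha,\beta\leqslant2}
\end{equation}
of arbitrary Hermitian data $(y_{\alpha,\beta})_{0\leqslant\alpha,\beta\leqslant3}$, or it consists of four symmetric $3\times3$ blocks.
\end{enumerate}
\end{theorem}

The families overlap. Exactness is known for (I) \cite{Pa,HZ}, for (II) with $r=N$ \cite{BSV}, and for (III) with $\bullet=*$ \cite{Ra}. The last case contains the Toeplitz condition $AXA^*=BXB^*$, which says that $i(A-B)X(A+B)^*$ is Hermitian. Family (IV) contains the truncated rectangles of \cite{BN}. The second case of (V) also follows from \cite{Wo}. The first follows from \cite{ESBL} if one assumes $M_3(y)\succcurlyeq0$ as well.

The proof occupies this section and the next two. Given a structure, let $Y\subset\PP^{N-1}\times\PP^{N-1}$ be the Zariski closure of $\{([z],[\bar z]):[z]\in K\}$. The structure is irreducible when $Y$ is. The variety $Y$ is \emph{symmetric}, meaning invariant under $(x,x')\mapsto(\bar x',\bar x)$, and the fixed points are the atoms. If $\cL$ is exact, then the matrices $xx'^{\sT}$ with $(x,x')\in Y$ span $\cL_\C=\cL+i\cL$. The space $\cI(Y)$ of bilinear forms vanishing on $Y$ then has dimension $\codim\cL$. We write $\pi_1,\pi_2$ for the projections and $H_1,H_2$ for the corresponding hyperplane classes.

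For subspaces $W,W'\subset\C^N$, put $Y(W,W')=Y\cap(\PP W\times\PP W')$. We say that $Y$ has \emph{type $(r,s)$} if, for general $W,W'$ of dimension $r$,
\begin{equation}\label{eq:type}
Y(W,W')=\{(Px',x'):x'\in\Theta\},
\end{equation}
where $P:W'\to W$ is a linear isomorphism and $\Theta\subset\PP W'$ has minimal degree and dimension $s$. We then put $j=N-r$. For $0\leqslant a,b\leqslant j$, we write $Y_{a,b}$ for a section by general subspaces of dimensions $r+a$ and $r+b$. It has dimension $s+a+b$, and $Y=Y_{j,j}$. By (F1),
\[
\dim\cI(Y_{0,0})=\binom r2+\binom{r-s}2 .
\]
Lastly, $\cL_W$ denotes the matrices of $\cL$ with range in $W$.

\begin{lemma}\label{lem:det}
If $\cL$ is a structure and $\cL_\C$ is spanned by an irreducible variety of rank-one matrices, then the determinant is irreducible on $\cL_\C$.
\end{lemma}
\begin{proof}
Suppose $\det=pq$. If $R$ has rank one, then $\det(X+\tau R)$ has degree at most one in $\tau$. So the derivative of $p$ or of $q$ in the direction $R$ vanishes identically. Both conditions are linear in $R$. By irreducibility, one of them holds on the whole variety, hence on $\cL_\C$. That factor is constant.
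\end{proof}

\begin{theorem}\label{th:nec}
If $\cL$ is irreducible and exact, then $Y$ has some type $(r,s)$ with
\begin{equation}\label{eq:count}
\codim\cL=\binom r2+\binom{r-s}2 .
\end{equation}
\end{theorem}
\begin{proof}
We use induction on $N$, the case $N=1$ being trivial. A positive semidefinite matrix of rank $\rho$ in $\cL$ is a sum of $\rho$ atoms: subtract the largest possible multiple of one of its atoms, and repeat (cf.\ \cite{Hd}). By Lemma \ref{lem:det}, the boundary of the semidefinite cone of $\cL$ is Zariski dense in the hypersurface $\Delta=\{\det=0\}\subset\cL_\C$. Hence a general point of $\Delta$ is $\sum_{a=1}^{N-1}x_ax_a'^{\sT}$, with general points $(x_a,x_a')\in Y$. Let $\ell$ and $\ell'$ be the linear forms, unique up to scalars, that vanish on the $x_a$ and on the $x'_a$. We compute in two ways the dimension $e$ of the set of pairs $([\ell],[\ell'])$.

Let $V$ and $V'$ be the spaces of linear forms in $x$ and in $x'$. Let $\kappa=\dim(\ell V'\cap V\ell')$, where products are restricted to $Y$. Then $1\leqslant\kappa\leqslant N$. The points of $\Delta$ that give $(\ell,\ell')$ form an open subset of the annihilator of $\ell V'+V\ell'$, which has codimension $2N-\kappa$ in $\cL_\C$. Thus $e=2N-1-\kappa$.

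Next, differentiating gives $\dot\ell(x_a)=-\ell(\dot x_a)$ and $\dot\ell'(x'_a)=-\ell'(\dot x'_a)$. So $e$ is the sum over $a$ of the ranks of the maps $(\dot x_a,\dot x_a')\mapsto(\ell(\dot x_a),\ell'(\dot x'_a))$ on the tangent spaces of $Y$. As $Y^{N-1}$ is irreducible and its factors can be permuted, these ranks have a common value $\varepsilon$. Therefore $(N-1)\varepsilon=2N-1-\kappa$, which leaves two cases. In both, we take the general points in $K$, so that $\ell'=\bar\ell$.

\emph{Case $\varepsilon=1$, $\kappa=N$.} The space of functions $V/\ell$ on $K\setminus\{\ell=0\}$ is closed under conjugation, so it has a basis of real functions. In the corresponding coordinates, $K$ lies in real projective space. By (F5), its Zariski closure has minimal degree. The theorem holds with $r=N$.

\emph{Case $\varepsilon=2$, $\kappa=1$.} Let $W=\ker\ell$. The pair $(W,\overline W)$ is general, and it cuts $Y$ transversally at the chosen points. The space $\cL_W$ is an exact structure on $W$. Its dimension is $\dim\cL-(2N-1)$, so it has the same codimension as $\cL$.

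If $\dim Y=2$, then $\cL_W$ has finitely many atoms. Each of its positive definite elements is a sum of $N-1$ of them, so $\dim\cL_W=N-1$. Thus $\cL_W$ consists of the matrices that are diagonal in the basis $(x_a)$, and $Y(W,\overline W)$ consists of the $N-1$ chosen points. The type is $(N-1,0)$.

If $\dim Y\geqslant3$, we claim that $Y(W,\overline W)$ is irreducible. By symmetry, both projections of $Y$ have dimension at least two, so $Y(W,\C^N)$ is irreducible. If $\pi_2$ is generically finite on $Y$, it maps $Y(W,\C^N)$ onto a variety of dimension $\dim Y-1\geqslant2$. Otherwise $Y(W,\C^N)$ meets every fibre of $\pi_2$ and maps onto $\pi_2(Y)$. In both cases, Bertini's theorem applies a second time, which proves the claim. The section has a smooth real point, so the atoms of $\cL_W$ are Zariski dense in it. The induction hypothesis therefore applies to $\cL_W$. Some type occurs for a Zariski dense set of pairs $(W,\overline W)$, and it is a type of $Y$.
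\end{proof}

\begin{lemma}\label{lem:sections}
Let $Y$ be irreducible and symmetric, of type $(r,s)$ with $r\geqslant2$. For $(a,b)\ne(0,0)$, the section $Y_{a,b}$ is irreducible and its projections are nondegenerate. The restriction maps $\cI(Y)\to\cI(Y_{a,b})\to\cI(Y_{0,0})$ are injective.
\end{lemma}
\begin{proof}
Nondegeneracy follows from that of $Y_{0,0}$. By \eqref{eq:type}, the projections of $Y_{a,b}$ have dimensions at least $s+a$ and $s+b$. Bertini's theorem then gives irreducibility if $s\geqslant1$, or if $a,b\geqslant1$.

Let $s=0$. If one projection of $Y_{1,1}$ were a curve, so would be the other, by symmetry. Then $Y_{1,1}$ and $Y_{0,0}$ would be products, contrary to \eqref{eq:type}. So both projections are surfaces, and Bertini's theorem covers the remaining sections.

Now cut by one hyperplane at a time. A bilinear form killed by such a cut is a product of two linear forms. It cannot vanish on an irreducible variety with nondegenerate projections unless it is zero.
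\end{proof}

\begin{theorem}\label{th:suf}
Let $Y$ be a symmetric variety of type $(r,0)$ with $r\geqslant2$, irreducible if $j\geqslant1$. Let $\cL$ be a structure of codimension $r(r-1)$ such that $xx'^{\sT}\in\cL_\C$ for all $(x,x')\in Y$. Then every positive semidefinite $X\in\cL$ is a sum of matrices $zz^*$ with $(z,\bar z)\in Y$.
\end{theorem}
\begin{proof}
We have $\dim\cI(Y)\leqslant r(r-1)$, by Lemma \ref{lem:sections} if $j\geqslant1$. So $Y$ spans $\cL_\C$. We use induction on $j$.

If $j=0$, symmetry shows that $Y$ consists of points $(x_a,\bar x_{\sigma(a)})$, where $(x_a)$ is a basis and $\sigma$ a permutation. A positive definite matrix has a nonzero diagonal in this basis. So $\sigma$ is the identity, and $\cL$ consists of the diagonal matrices.

Let $j\geqslant1$. A sum of $N-1$ general points of $Y_{j-1,j-1}$ (all of its points if $j=1$) has rank $N-1$. So the matrices of rank $N-1$ with general column and row spaces form a nonempty open subset of $\Delta$. By Lemma \ref{lem:det}, its complement in $\Delta$ has dimension at most $\dim\cL-2$. Hence a dense set of boundary points of the semidefinite cone of $\cL$ have as range a hyperplane $W$ with $(W,\overline W)$ general. For such a point, $\cL_W$ is a structure, of codimension $r(r-1)$ by Lemma \ref{lem:sections}, and the induction hypothesis applies. The cone generated by the $zz^*$ with $(z,\bar z)\in Y$ is closed. It thus contains the whole boundary, and by convexity the whole semidefinite cone.
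\end{proof}

\begin{proof}[Proof that {\rm(I)}, {\rm(II)}, {\rm(IV)} and {\rm(V)} are exact]
(I) If $X\succcurlyeq0$ has range $W$ of dimension $\rho\geqslant2$, then $\dim\cL_W\geqslant\rho^2-2\geqslant2$. So $X$ does not span an extreme ray.

(II) Write $X=GG^*$. The first $r$ rows of $G$ have a real Gram matrix, so we may multiply $G$ on the right by a unitary matrix to make them real. The columns $g$ of $G$ then lie in $\R^r\times\C^{N-r}=\R^{2N-r}$. The real matrix $\sum g\otimes_\R g$ is positive semidefinite and orthogonal to the quadrics of the variety. By (F5), it equals $\sum z\otimes_\R z$ for real points $z$ of the variety. The linear map $z\otimes_\R z\mapsto zz^*$ gives $X=\sum zz^*$.

(IV) The equation $h=0$ defines a prime divisor in the fibre product over $\PP^1$ of two copies of the bundle in (F2). Let $Y$ be its image. Cutting the fibre product by $j$ general hyperplanes on each side gives a copy of $\PP^1$, embedded on both sides as a rational normal curve of degree $\delta$. The divisor meets it in $2\delta-(\delta-1)=\delta+1$ distinct points, which are independent on both sides. So $Y$ has type $(\delta+1,0)$. The codimension is $\delta^2+\delta$, and Theorem \ref{th:suf} applies.

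(V) Unconstrained rows and columns do not affect exactness. Indeed, if the leading block is $GG^*$ and the columns of $G$ are atoms, then
\[
X=\begin{pmatrix}G\\R\end{pmatrix}\begin{pmatrix}G\\R\end{pmatrix}^*+\begin{pmatrix}0&0\\0&\Sigma\end{pmatrix}
\]
for some $R$, where $\Sigma\succcurlyeq0$ is the Schur complement. So let $N=6$.

The matrices \eqref{eq:hypo} are spanned by the $zz^*$ with $z=(1,\zeta,\zeta^2,\bar\zeta,\bar\zeta\zeta,\bar\zeta\zeta^2)$. Take $Y=\PP^1\times\PP^1$, with $H_1$ and $H_2$ of bidegrees $(2,1)$ and $(1,2)$. Each system embeds a general member of the other as a rational normal quintic. So the type is $(5,0)$, and the codimension is $36-16=5\cdot4$.

The second space is spanned by the $zz^*$ with $z=w\otimes x$, $w\in\C^2$, $x\in\R^3$. Take $Y=\PP^1\times\PP^1\times\PP^2$. One cut on each side gives the plane blown up at two points, where $H_i$ is the system of conics through the $i$th point. Each system embeds a general member of the other as a rational normal quartic. So the type is $(4,0)$, and the codimension is $36-24=4\cdot3$. Theorem \ref{th:suf} applies in both cases.
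\end{proof}

Family (III) is treated in Section \ref{sec:algo}.

\section{Classification}\label{sec:class}

We now prove the converse in Theorem \ref{th:main}. Let $\cL$ be irreducible and exact, with $(r,s)$ as in Theorem \ref{th:nec}. If $r\leqslant2$, then \eqref{eq:count} gives (I). So assume $r\geqslant3$. If $j=0$, the proof of Theorem \ref{th:nec} gives (II). So assume $j\geqslant1$.

By \eqref{eq:count} and Lemma \ref{lem:sections}, restriction identifies $\cI=\cI(Y)$ with every $\cI(Y_{a,b})$. Put $Z=\pi_1(Y)$, so that $\pi_2(Y)=\overline Z$. The letters $W,W'$ denote general subspaces of dimension $r$, and $U,U'$ general subspaces of dimension $r+1$. Intersection numbers and spaces of sections are computed on desingularizations.

A space of bilinear forms is called \emph{alternating} if it equals
\[
\{\,\omega(Ax,A'x') : \omega\text{ skew-symmetric on }\C^r\,\}
\]
for two linear surjections $A,A'$ onto $\C^r$. Its forms vanish exactly where $Ax$ and $A'x'$ are parallel.

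\begin{lemma}\label{lem:alt}
If $\cI$ contains an alternating space, then $\cL$ is congruent to a space {\rm(II)}, or is a space {\rm(III)} with $\bullet=\sT$.
\end{lemma}
\begin{proof}
Put $B=\overline{A'}$. On the Zariski dense subset of $K$ where $Bz\ne0$, we have $Az=\phi(z)\overline{Bz}$ for a scalar $\phi(z)$. The function $|\phi|^2$ is rational on $K$.

Suppose that $|\phi|$ is not constant. The matrix $AXB^*$ is symmetric on $\cL$, because it is so on atoms. Choose atoms $z_1,\dots,z_r$ such that the $Bz_a$ are independent and the $|\phi(z_a)|$ are distinct. For Hermitian $X=\sum c_{ab}z_az_b^*$, symmetry of $AXB^*$ reads $\phi(z_a)c_{ab}=\phi(z_b)\overline{c_{ab}}$. This forces $c_{ab}=0$ for $a\ne b$. So symmetry imposes at least $r(r-1)\geqslant\codim\cL$ real conditions, and it defines $\cL$.

Suppose that $|\phi|$ is constant. We scale $A$ so that $|\phi|=1$, and choose the phase of each $z$ so that $\phi(z)=1$. Then $(A+B)z$ and $i(A-B)z$ are real. Take $r$ independent rows of these two matrices as the first coordinates, and write $z=(u,w)\in\C^r\times\C^j$. The leading $r\times r$ block is now real on $\cL$.

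A general point of $Y$ can be written $((u,w),(u,w'))$. Let $\widetilde\Theta\subset\PP^{r+2j-1}$ be the closure of the points $(u:w:w')$. It is irreducible, and totally real for the real form $\{u\in\R^r,\ w'=\bar w\}$. A general linear section of codimension $2j$ is given by $w=Ru$ and $w'=R'u$. It is therefore a copy of $\Theta$ in \eqref{eq:type}. So $\widetilde\Theta$ is nondegenerate, of minimal degree $r-s$. Setting $u'=u$ maps $\cI$ to the quadrics of $\widetilde\Theta$, with a kernel of dimension $\binom r2$. By \eqref{eq:count} and (F1), this map is onto. This gives (II).
\end{proof}

\begin{theorem}\label{th:spos}
If $s\geqslant1$, then $\cL$ is congruent to a space {\rm(II)} or {\rm(III)}.
\end{theorem}
\begin{proof}
Since $\Theta$ is irreducible and nondegenerate, $P$ in \eqref{eq:type} is unique up to a scalar. The forms $\omega(x,Px')$ therefore define a subspace $\cA(W,W')\subset\cI$. Consider the condition
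\begin{equation}\label{eq:lin}
x\text{ is parallel to }P^+x'\text{ on }Y(W,U'),\text{ for some linear surjection }P^+:U'\to W .
\end{equation}
If it holds, then $\cA(W,W')$ is the same for the general hyperplanes $W'$ of $U'$. By the exchange principle, it does not depend on $W'$. By symmetry, it does not depend on $W$ either. Lemma \ref{lem:A} shows that it is alternating, and Lemma \ref{lem:alt} concludes.

\emph{Case $s\geqslant2$.} Take general hyperplanes $W_0',W_1'$ of $U'$, with isomorphisms $P_0,P_1$ as in \eqref{eq:type}. The vectors $P_0x'$ and $P_1x'$ are parallel on $\pi_2(Y(W,W_0'\cap W_1'))$, which is irreducible and spans $W_0'\cap W_1'$. An endomorphism with an irreducible spanning set of eigenvectors is scalar. So we can scale $P_1$ to agree with $P_0$ on the intersection, and the two maps glue to a map $P^+$.

For a third general hyperplane $W'$, the same argument gives $P=c_iP^+$ on $W'\cap W_i'$ for $i=0,1$. These two spaces span $W'$ and meet in dimension $r-2\geqslant1$. Hence $c_0=c_1$, and \eqref{eq:lin} holds.

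\emph{Case $s=1$.} On the surface $Y_{0,1}$ we have $H_2^2=H_1H_2=r-1$, and (F4) applies to $\pi_2$ with equality. Suppose first that $\pi_1(Y_{0,1})$ is a surface. By (F4) and the index theorem, $H_1^2$ is $r-1$ or $r-2$. In the first case $H_1$ and $H_2$ are numerically equivalent, hence linearly equivalent because the surface is rational. In the second case a general member of $|H_1|$ is a smooth rational curve. On this curve $H_2$ has $r$ independent sections, against $r+1$ on the surface. Either way, $H_2-H_1$ has a nonzero section. Multiplying the coordinates of $x$ by it gives linear forms in $x'$, which is \eqref{eq:lin}.

Suppose now that $\pi_1(Y_{0,1})$ is a curve. By the exchange principle, the rational normal curve $\pi_1(Y(W,W'))$ does not depend on $W'$, so it equals $Z\cap\PP W$. Thus $Z$ has dimension $j+1$ and minimal degree $\delta=r-1$. A general fibre of $\pi_2$ has dimension $j$ and meets $\PP W$ in one point, so it is linear. By (F3), these fibres form a ruling $t$ of the scroll $Z$. By symmetry, the fibres of $\pi_1$ form the conjugate ruling $\bar t$ of $\overline Z$.

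So $t(x)$ and $\bar t(x')$ determine each other on $Y$, that is, $\bar t(x')=g(t(x))$ for a M\"obius map $g$. The values of $t$ on $K$ then lie on a circle, which we move to the real line. In the coordinates \eqref{eq:scroll}, the matrices of $\cL$ are block Hankel. By \eqref{eq:count}, $\codim\cL=\delta^2$, so $\cL$ contains all block Hankel matrices. This is (III) with $\bullet=*$, where $A$ and $B$ delete the first and the last coordinate of each block.
\end{proof}

From now on, $s=0$. The curve $Y_{0,1}$ has a nondegenerate second projection, of degree $r$ in $\PP^r$. So it is a copy of $\PP^1$, on which the linear forms in $x'$ are all the binary forms of degree $r$. The linear forms in $x$ give an $r$-dimensional space of binary forms without common zero, of some degree $e\geqslant r-1$. The products of the two spaces span a space of dimension $r(r+1)-\dim\cI=2r$. Two coprime forms of degree $e$ already contribute $2r+2-\max(r-e+1,0)$ dimensions. Hence $e=r-1$, and on the surface $S=Y_{1,1}$ we have
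\begin{equation}\label{eq:numbers}
H_1^2=H_2^2=r-1,\qquad H_1H_2=r .
\end{equation}
Lemma \ref{lem:B} leaves three possibilities for $S$: a ruled case (a), and two exceptional cases (b) and (c). In all three, $\pi_2$ is birational on $S$, so it maps $Y_{1,j}$ birationally onto a variety $Z'$ of dimension $j+1$ and minimal degree $r-1$. We denote by $\Lambda$ the linear system without fixed components that defines $\pi_1\pi_2^{-1}$ on $Z'$. It has $r+1$ independent sections.

\begin{theorem}\label{th:exc}
In cases {\rm(b)} and {\rm(c)}, $\cL$ is congruent to a space {\rm(II)}, {\rm(III)} or {\rm(V)}.
\end{theorem}
\begin{proof}
The surface section $\pi_2(S)$ of $Z'$ is the scroll of type $(2,1)$ if $r=4$, and of type $(2,2)$ if $r=5$. So $Z'$ is a scroll, with at least two positive $a_i$. Restricting to the surface section shows that $\Lambda$ has class $2H-(r-2)F$. We count the sections of this class with (F2), listing only the positive $a_i$.

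Let $r=5$. Type $(3,1)$ has the wrong surface section. Types $(2,1,1)$ and $(1,1,1,1)$ give $4$ and $0$ sections, whereas $6$ are needed. So the type is $(2,2)$, and no section involves the vertex coordinates.

Let $r=4$. For type $(1,1,1)$, the sections are the quadratic forms in $w_0,w_1,w_2$. They involve neither $t$ nor the vertex coordinates.

For type $(2,1)$, the sections are spanned by the quadratic forms in $u=(t_0w_0,t_1w_0,w_1)$ and by the $w_0w_i$ with $2\leqslant i\leqslant j$. We show that $\Lambda$ does not involve the latter. All these sections together map $Z'$ onto a cone $\mathcal C\subset\PP^{j+4}$ over the Veronese surface, with a vertex of dimension $j-2$. The system $\Lambda$ is the projection from a $(j-1)$-plane $\Pi$. On a general surface section of $Z'$, each $w_0w_i$ equals a general conic through $p_2=(0:0:1)$. So this section spans a general $5$-plane through the point $o\in\mathcal C$ where $u=p_2$ and the remaining coordinates vanish. By (b), that $5$-plane meets $\Pi$ in a single point, which lies on $\mathcal C$ and differs from $o$. These points are dense in $\Pi$, so $\Pi\subset\mathcal C$. The Veronese surface contains no line, so $\Pi$ contains the vertex of $\mathcal C$, as required.

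In every case, $\pi_1(Y_{1,j})=Z\cap\PP U$ is a surface. Thus $\dim Z=j+1$ and $Z'=\overline Z$. Moreover $Y_{1,j}$, and hence $Y$, is invariant under changes of the vertex coordinates of $x'$. By symmetry, the same holds for $x$. So the equations of $\cL$ involve only the other coordinates. Deleting the vertex coordinates leaves an irreducible exact structure with the same equations, and we may assume that $Z$ has no vertex.

For type $(2,1)$, we now have $Y=S$. The conics through both $p_1$ and $p_2$ form a four-dimensional space common to the two systems. So $\cI$ contains an alternating space, and Lemma \ref{lem:alt} applies.

For type $(2,2)$, we have $Y=S=\PP^1\times\PP^1$. The symmetry exchanges $H_1$ and $H_2$, hence the two factors. In suitable coordinates it is $(\zeta,\zeta')\mapsto(\bar\zeta',\bar\zeta)$, which gives \eqref{eq:hypo}.

For type $(1,1,1)$, we have $Z=\PP^1\times\PP^2$, and $Y$ is invariant under changes of the $\PP^1$ coordinate on either side. So $\cL=\mathrm{Herm}(2)\otimes\cL_1$, for a structure $\cL_1$ of size $3$ and codimension $12/4=3$. This structure is exact because it has the form $\cL_E$ for a subspace $E$. It is irreducible because its atoms are the image of $K$. By \eqref{eq:count}, its type is $(3,2)$, so it is congruent to the space of real symmetric matrices. This is the second case of (V).
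\end{proof}

\begin{theorem}\label{th:ruled}
In case {\rm(a)}, $\cL$ is congruent to a space {\rm(II)}, {\rm(III)} or {\rm(IV)}.
\end{theorem}
\begin{proof}
\emph{Case $\dim Z=j+1$.} Here $Z'=\overline Z$, and the pencil in (a) is a pencil of lines on $\pi_1(S)=Z\cap\PP U$. So $Z$ is not the Veronese surface or a cone over it. If $Z$ is a quadric, then $r=3$ and the members of $\Lambda$ have odd degree $H_1H_2=3$, so the rank is at most four. Hence $Z$ is a scroll of degree $\delta=r-1$.

For $U'=\overline U$, the pencil is invariant under the symmetry, because it is given by the adjoint system. By (F3), it is cut out both by a ruling $t$ of $Z$ and by the conjugate ruling. One choice of $t$ works for a Zariski dense set of pairs. So $\bar t(x')=g(t(x))$ on a general $Y(U,U')$, for a M\"obius map $g$. This map is determined by any curve $Y(W,U')$ with $W\subset U$, and by any curve $Y(U,W')$ with $W'\subset U'$. By the exchange principle, it is constant. As before, we may assume that $t$ is real on $K$.

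Now $Y$ is the image of a prime divisor $\{h=0\}$ in the fibre product of the two bundles. Since $FH_1=FH_2=1$ on $S$, the polynomial $h$ is bilinear in the fibre coordinates. Its coefficients have degrees $a_i+a_k-c$ for some integer $c$. Counting the points of $Y_{0,0}$ gives $2\delta-c=r$, so $c=\delta-1$. By symmetry, we can scale $h$ to be Hermitian. Thus $\cL$ is contained in a space (IV). Both have codimension $r(r-1)$, so they are equal.

\emph{Case $\dim Z\geqslant j+2$.} Then $j\geqslant2$. We construct an alternating subspace of $\cI$ in three steps.

\emph{Step 1.} Let $\Gamma(W,U')$ be the set of subspaces of $\cI$ whose restriction to $W\times U'$ is alternating. They correspond to the surjections $P:U'\to W$ with $Px'$ parallel to $x$ on the curve $Y(W,U')$. These in turn correspond to the nonzero sections of $H_2-H_1$, which has degree one on this curve. So $\Gamma(W,U')$ is the image of $\PP^1$ under a morphism to a Grassmannian. We claim that it does not depend on $U'$.

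The variety $\pi_1(Y_{0,2})$ is a surface, for otherwise the exchange principle would make $Z\cap\PP W$ a curve. On $Y_{0,2}$ we have $H_2^2=r$ and $H_1H_2=r-1$. By (F4) and the index theorem,
\[
r-2\leqslant H_1^2\leqslant(r-1)^2/r<r-1 .
\]
So $H_1^2=r-2$, and a general member of $|H_1|$ is a smooth rational curve. On this curve $H_2$ has $r$ independent sections, against $r+2$ on the surface. Hence $H_2-H_1$ has two independent sections on $Y_{0,2}$. Their restrictions to a general member of $|H_2|$ remain independent, since $-H_1$ has no section. By (F4), every map $P$ therefore extends to a linear map with the same property on $Y_{0,2}$. The exchange principle proves the claim. We write $\Gamma(W)$ for this set, and $\Gamma'(W')$ for its counterpart with the sides exchanged.

\emph{Step 2.} We show that some subspace of $\cI$ has an alternating restriction to $U\times U'$. By (a), $\pi_2(S)$ is a surface scroll with ruling $F$. On the corresponding $\PP^1$-bundle, the system defining $\pi_1$ has degree $1$ on $F$ and $r$ on $H$, so its class is $H+F$. Since $(H+F)^2=r+1>H_1^2$, it has a base point. Containing the fibre through that point is at most one more condition on its $r+1$ sections. So $r$ independent linear forms in $x$ are the products of a fixed section of $F$ with linear forms in $x'$, as required.

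\emph{Step 3.} The relation $\cA\in\Gamma(W)$ is closed over a dense open set of subspaces $W$. Let $\Gamma(U)$ be the intersection of the $\Gamma(W)$ over all $W\subset U$ in this open set, and define $\Gamma'(U')$ likewise. By Step 2, $\Gamma(U)$ meets $\Gamma'(U')$.

If $\Gamma(U)$ is infinite, then the irreducible curves $\Gamma(W)$ with $W\subset U$ coincide. By the exchange principle, $\Gamma(W)$ is constant, and we let $\cA$ be any of its elements. If $\Gamma(U)$ is finite, fix a general $U$. One of the elements $\cA$ of $\Gamma(U)$ lies in $\Gamma'(U')$ for a Zariski dense set of $U'$, hence in $\Gamma'(W')$ for general $W'$. In both cases, $\cA$ is a fixed subspace of $\cI$ whose restriction to a general $W\times W'$ is alternating. Lemmas \ref{lem:A} and \ref{lem:alt} conclude.
\end{proof}

Theorems \ref{th:spos}, \ref{th:exc} and \ref{th:ruled} cover all cases. The converse in Theorem \ref{th:main} is proved.

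\section{Algorithm}\label{sec:algo}

It remains to show that family (III) is exact. We follow \cite{J} in treating $\bullet=*$ and $\bullet=\sT$ together. The data now determine the shift only on a subspace, so we extend it, as is done in \cite{Ra}.

\medskip\noindent
Input: a positive definite matrix $X$ in a space (III).\\
Output: $N$ atoms $z_c$ such that $X=\sum z_cz_c^*$.
\begin{enumerate}
\item Factor $X=GG^*$ with $G$ square. Put $C=(G^*B^*)^\bullet$ and choose a right inverse $R$ of $C$.
\item Form the shift $T=RAG+(RAG)^\bullet-R(AXB^*)R^\bullet$.
\item Find a unitary $P$ such that $P^\bullet TP=\mathrm{diag}(\sigma_1,\dots,\sigma_N)$ is real. Use the spectral theorem if $\bullet=*$, and the Autonne--Takagi factorization if $\bullet=\sT$.
\item Return the columns $z_c$ of $GP$.
\end{enumerate}

The matrix $AGC^\bullet=AXB^*$ is fixed by $\bullet$. It follows that $T^\bullet=T$ and $CT=AG$. Hence $Az_c=\sigma_cBz_c$ if $\bullet=*$, and $Az_c=\sigma_c\overline{Bz_c}$ if $\bullet=\sT$. In both cases $z_c$ is an atom. Positive definite matrices are dense in the semidefinite cone of $\cL$, and the cone generated by the atoms is closed. So $\cL$ is exact, which completes the proof of Theorem \ref{th:main}.

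\section{Examples}\label{sec:ex}

By Theorem \ref{th:nec}, an irreducible exact structure whose atoms have real dimension $m$ satisfies
\begin{equation}\label{eq:test}
\codim\cL=\binom{N-j}2+\binom{N-m+j}2\quad\text{for some integer }0\leqslant j\leqslant m/2 .
\end{equation}
Table \ref{tab} gives an overview of the examples.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|}
\hline
\textbf{Moment matrix}&\textbf{Family}&\textbf{Example}\\\hline
Toeplitz or Hankel&(II), or (III) with $\bullet=*$&\ref{eg:curve}\\\hline
Univariate hyponormal, order 2 or 3&(II) or (V)&\ref{eg:hypo}\\\hline
Indexed by $1,\zeta,|\zeta|^2,\zeta|\zeta|^2,\dots$&(III) with $\bullet=\sT$&\ref{eg:tak}\\\hline
Circle times three-sphere&(IV)&\ref{eg:s}\\\hline
\end{tabular}
\caption{Some exact structures}\label{tab}
\end{table}

\begin{example}[Curves]\label{eg:curve}
If $m=1$, then $j=0$ and the atoms form a real rational normal curve. So every irreducible exact structure with one-dimensional atoms is congruent to the Hankel structure. In particular, the Toeplitz and Hankel structures are congruent, and on irreducible curves there is no other example.
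\end{example}

\begin{example}[Hyponormality without flatness]\label{eg:hypo}
Let $d\geqslant2$, and let $v$ list the monomials $\zeta^\alpha$ and $\bar\zeta_i\zeta^\alpha$ with $\zeta\in\C^n$ and $|\alpha|\leqslant d-1$. The resulting structure consists of the joint hyponormality matrices of Hermitian data $(y_{\alpha,\beta})_{|\alpha|,|\beta|\leqslant d}$. We ask when positivity always yields a representing measure on $\PP^n$.

For $n=1$, we have $N=2d$, $m=2$ and $\dim\cL=(d+1)^2$. The test \eqref{eq:test} requires $\dim\cL\leqslant3N-2$, that is, $d\leqslant3$. For $d=2$, the basis $1,\operatorname{Re}\zeta,\operatorname{Im}\zeta,|\zeta|^2$ gives a real quadric, which is in family (II). For $d=3$, we get \eqref{eq:hypo}. By Theorem \ref{th:suf}, positivity of this one matrix gives a measure on the Riemann sphere, with as many atoms as its rank.

A positive answer for some $n$ implies a positive answer in fewer variables, by extending the data with zeros. So it remains to consider $n=2$ and $d\leqslant3$. For $d=2$ the codimension is $45$, while \eqref{eq:test} allows only $46$, $43$ or $42$. For $d=3$ it is $224$, while \eqref{eq:test} allows only $244$, $241$ or $240$. The answer is thus negative for all $n\geqslant2$.
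\end{example}

\begin{example}[Complex symmetric shift]\label{eg:tak}
Let $v$ consist of the first $d+1$ terms of $1,\zeta,|\zeta|^2,\zeta|\zeta|^2,|\zeta|^4,\dots$, a sequence that also appears in \cite{HP}. Let $A$ and $B$ delete the first and the last coordinate. Then $Av=\zeta\overline{Bv}$, and the atoms of (III) with $\bullet=\sT$ are the $v(\zeta)$ and their limit at infinity. Let $p$ be a real polynomial of degree at most $d$, and $q$ a complex polynomial of degree at most $d-1$. If $p(|\zeta|^2)+\operatorname{Re}(\zeta q(|\zeta|^2))$ is nonnegative on $\C$, it is therefore a sum of squared moduli of linear combinations of the entries of $v$. The Autonne--Takagi factorization, used in \cite{J} for interpolation, here solves a moment problem for positive measures.
\end{example}

\begin{example}[An S-lemma with a parameter]\label{eg:s}
In family (IV), take $(a_0,a_1,a_2)=(1,1,1)$ and $h=|w_0|^2-|w_1|^2-|w_2|^2$. Let $Q(t)$ be a Hermitian $3\times3$ matrix polynomial of degree at most two, with $w^*Q(t)w\geqslant0$ whenever $t$ is real and $h(w)=0$. By duality, there is a real polynomial $\lambda$ of degree at most two such that $Q(t)-\lambda(t)\,\mathrm{diag}(1,-1,-1)\succcurlyeq0$ for all real $t$.
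\end{example}

\section{Conclusion}\label{sec:concl}

Among irreducible structures, positivity alone solves the truncated moment problem in the five families of Theorem \ref{th:main} and in no other case. Unitary, real symmetric and complex symmetric shifts all appear in the list, and hyponormality supplies one of its two exceptional members. Reducible structures, such as those that arise from sparsity patterns, are not classified here.

\appendix

\section{First Lemma}

\begin{lemma}\label{lem:A}
Let $r\geqslant3$, and let $\cA$ be a space of bilinear forms on $E\times E'$ of dimension $\binom r2$. If its restriction to $W\times W'$ is alternating for general $r$-dimensional subspaces $W,W'$, then $\cA$ is alternating.
\end{lemma}
\begin{proof}
Suppose first that $\dim E=r$. For general $x'$, the vectors $x$ with $\cA(x,x')=0$ form a line. This defines a rational map $\PP E'\dashrightarrow\PP E$, which is a linear isomorphism on a general $\PP W'$. It has degree one on a general line, so it is given by a linear surjection $P$. For $\mu\in\cA$, we have $\mu(Px',x')=0$ for all $x'$. Replacing $x'$ by $x'+k$ with $k\in\ker P$ shows that $\mu(\cdot,k)=0$. Hence $\mu(x,x')=\omega(x,Px')$ with $\omega$ skew-symmetric. By dimension, every $\omega$ occurs.

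In general, the first case gives a map $P_W:E'\to W$ for general $W$. Three general vectors $x_1,x_2,x_3$ lie in such a $W$, and
\[
\ker P_W=\{x':\cA(x_1,x')=\cA(x_2,x')=0\}.
\]
This space does not depend on $x_3$, and $\cA(x_3,\cdot)$ vanishes on it. So $\cA$ descends to $E\times(E'/\ker P_W)$. The first case, with the sides exchanged, finishes the proof.
\end{proof}

\section{Second Lemma}

The next proof uses classical adjunction on surfaces. We write $\mathcal K$ for the canonical class.

\begin{lemma}\label{lem:B}
Let $r\geqslant3$. Let $S$ be a smooth projective surface with two morphisms $\pi_1,\pi_2$ to $\PP^r$ that have nondegenerate images and satisfy \eqref{eq:numbers}. Let $\psi$ be the rational map given by the adjoint system $|\mathcal K+H_1+H_2|$. Then one of the following holds.
\begin{enumerate}
\item[\rm(a)] The image of $\psi$ is a smooth rational curve, and the general fibre $F$ satisfies $FH_1=FH_2=1$.
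\item[\rm(b)] $r=4$, $\psi$ is birational onto $\PP^2$, and $\pi_i$ is given by the conics through a point $p_i$, with $p_1\ne p_2$.
\item[\rm(c)] $r=5$, $\psi$ is birational onto $\PP^1\times\PP^1$, and $\pi_1,\pi_2$ are given by the complete systems of bidegrees $(2,1)$ and $(1,2)$.
\end{enumerate}
\end{lemma}
\begin{proof}
By (F4), $S$ is rational and the general members of $|H_1|$ and $|H_2|$ are smooth rational curves. Since $(\mathcal K+H_2)H_2=-2$, we have $h^0(\mathcal K+H_2)=0$. Also $h^1(\mathcal K+H_2)=h^1(-H_2)=0$, because $h^1(\mathcal O_S)=0$ and the general member of $|H_2|$ is connected. So the sections of $\mathcal K+H_1+H_2$ restrict isomorphically to a general member of $|H_1|$, where they form the complete system of degree $r-2$. The same holds for $|H_2|$.

Thus $\psi$ maps $S$ to $\PP^{r-2}$, and it embeds the general members of both systems as rational normal curves. Blow up $S$ so that $\psi$ is a morphism, and let $D$ be its hyperplane class. Then $DH_1=DH_2=r-2$. If the image is a curve, we get (a).

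Otherwise $r\geqslant4$, and (F4) and the index theorem give
\[
r-3\leqslant D^2\leqslant\frac{\big(D(H_1+H_2)\big)^2}{(H_1+H_2)^2}=\frac{4(r-2)^2}{4r-2}.
\]
So $(r,D^2)$ is $(4,1)$ or $(5,2)$, and $\psi$ is birational onto a plane or a quadric. The two linear systems are distinct, since $H_1^2\ne H_1H_2$.

If $r=4$, each $\pi_i$ is given by five independent conics. They have a base point $p_i$ because $H_i^2=3$. This is (b).

If $r=5$, each $\pi_i$ is given by six independent sections whose general divisor is a twisted cubic. On a quadric cone, the twisted cubics lie in a single complete system, with six independent sections, so the two systems would coincide. On a smooth quadric they lie in two such systems, of bidegrees $(2,1)$ and $(1,2)$. This is (c).
\end{proof}

\end{document}
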